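# Accelerating SGD with momentum without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is used to train non-convex over-parameterized models, but proofs that it accelerates SGD rely on convexity or on a substitute for it. We show that acceleration follows from the noise tolerance of SGD itself.

For every smooth non-negative loss, the output of a randomized form of Nesterov SGD has *exactly* the distribution of the output of a longer run of plain SGD, driven by some unbiased gradient oracle. In the interpolation regime and for the usual step sizes, $O(\sqrt N+N/m)$ momentum steps with batch size $m$ reproduce $N$ steps of SGD, with noise that is on average within the standard single-sample bound. We also prove a black-box form: if SGD reaches a target in $N$ steps under every noise that obeys this bound pointwise, then momentum with exact gradients reaches it in $\tilde O(\sqrt N)$ steps. For $n$ mildly non-convex sample losses, variance reduction brings the total work down to $O(n+\sqrt{nN})$.

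As an application, we obtain accelerated exponential convergence under the aiming condition, with no assumption on the shape of the solution set.

## 1 Introduction

Over-parameterized models are trained until they fit their data. In this *interpolation* regime the noise in a stochastic gradient shrinks with the loss, and SGD with a constant step size can converge exponentially [2, 18]. Liu and Belkin [16] asked whether momentum improves on it. For linear regression they showed that Nesterov SGD with batch size one need not, and that a corrected method, MaSS, does. For neural networks, which motivated the question, their evidence was experimental.

Our aim is to treat non-convex losses. The usual approach replaces convexity by a weaker geometric condition and repeats Nesterov's analysis. We start instead from a pattern in the known rates. In the table, $\kappa$ is the condition number and logarithms are omitted.

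| Problem | Steps of SGD | Optimal number of exact gradient steps |
|---|---|---|
| Strongly convex, interpolation [18, 19] | $\kappa$ | $\sqrt\kappa$ |
| Convex, interpolation [6, 19] | $1/\epsilon$ | $1/\sqrt\epsilon$ |
| Polyak–Łojasiewicz (PL), interpolation [2, 27] | $\kappa^2$ | $\kappa$ |
| $\epsilon$-stationary point [9, 3] | $\epsilon^{-4}$ | $\epsilon^{-2}$ |

In each row the second rate is the square root of the first. We show that this square root is attainable on each individual smooth function, with no geometric condition. Our main method starts from $w_0$ and $p_0=0$ and iterates

$$
u_t=w_t+s_tp_t,\qquad w_{t+1}=u_t-\eta g_t,\qquad p_{t+1}=\gamma\,(p_t-\eta g_t). \tag{1}
$$

Here $g_t$ is a mini-batch gradient at $u_t$, and the $s_t$ are independent exponential variables with mean one. With $s_t\equiv1$ this is Nesterov SGD.

We prove three results.

- **Theorem 1.** About $T$ steps of (1) produce the same output distribution as up to $T^2$ steps of plain SGD with a suitable unbiased oracle. The average second moment of that oracle is bounded explicitly.
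- **Theorem 2.** A guarantee that SGD reaches a target under a pointwise variance bound can be accelerated as a black box, whatever its proof. This version uses exact gradients and loses logarithmic factors.
- **Theorem 3.** For finite sums with limited negative curvature, the same principle reduces the total work at batch size one.

The mechanism is easiest to see for the undamped recursion $x_{t+1}=2x_t-x_{t-1}-2\eta\nabla f(x_t)$, which can be written as

$$
\tfrac12(x_{t+1}+x_{t-1})=x_t-\eta\nabla f(x_t).
$$

A simple random walk on the *time index* of this trajectory is therefore a run of SGD. In $N$ steps the walk travels only about $\sqrt N$ indices. Its noise is the velocity of the trajectory, which an energy inequality controls.

The oracle in our theorems is constructed in the proof, and it differs from the sampling noise of the data. What transfers to momentum is any guarantee for SGD that holds for *all* unbiased noise of the stated size. Remark 3 explains why some robustness of this kind is necessary.

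Section 2 fixes notation. Sections 3–5 state the three theorems. Section 6 treats the dependence on the batch size, and Section 7 gives the application. Full proofs are in the appendices.

### 1.1 Related Work

Accelerated stochastic methods are known for least squares [13, 16], for convex losses under interpolation [6, 25], and for generalized linear prediction [5]. Garg and Dereziński [8] prove mini-batch speed-ups for classical momentum on quadratics.

Beyond convexity, acceleration has been proved one class at a time. Examples are quasar-convex functions [12, 24] and the conditions studied in [10, 11]. Under the PL condition alone, gradient descent cannot be accelerated [27]. Liu et al. [17] introduced the aiming condition as a model of over-parameterized losses and proved a non-accelerated rate for SGD. The closest accelerated result is that of Gupta and Wojtowytsch [10], whose discrete-time analysis assumes an affine projection onto the solution set and limits the negative curvature.

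For small step sizes, momentum is approximately SGD with a rescaled step [26]. Our identity is exact and holds at step size $1/(2L)$. For quadratic losses, its first moment corresponds to the classical link between random walks and Chebyshev polynomials [4, 22]. We are not aware of an earlier nonlinear version, or of a general reduction from SGD guarantees to accelerated ones without convexity.

The algorithms are built from known parts. Method (1) is a variant of the continuized Nesterov method [7]. Its exponential randomization has been used for non-convex losses in [24, 28]. Restarting momentum is standard [20]. The method of Section 5 is a form of Katyusha X [1], which combines SVRG [14] with geometric epoch lengths [15].

## 2 Notations and Preliminaries

Throughout, $f:\mathbb R^d\to[0,\infty)$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. A mini-batch gradient is the average of $m$ independent unbiased estimates of $\nabla f(w)$, each with variance $\sigma^2(w)$. The variance of a random vector $Z$ is $\mathbb E\|Z-\mathbb EZ\|^2$.

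In the *over-parameterized setting*, $f=\frac1n\sum_if_i$, where the $f_i$ are non-negative and $L_1$-smooth, $L\le L_1$, and $\min f=0$. An estimate is $\nabla f_i(w)$ for a uniformly random $i$, so

$$
\sigma^2(w)\le\mathbb E\|\nabla f_i(w)\|^2\le2L_1f(w). \tag{2}
$$

We write $K\sim\mathrm{Geo}(N)$ if $\Pr(K=k)=(1-z)z^k$ for $k\ge0$, where $z=N/(N+1)$. Then $\mathbb EK=N$. For any random sequence $(Z_k)$ independent of $K$,

$$
\mathrm{law}(Z_K)=(1-z)\,\mathrm{law}(Z_0)+z\,\mathrm{law}(Z_{K+1}). \tag{3}
$$

For any non-negative numbers $a_k$ and any $R$,

$$
\sum_{k=0}^Rz^k(a_k-a_{k+1})\le a_0. \tag{4}
$$

### 2.1 SGD with a Geometric Number of Steps

An *oracle* is a Markov kernel that returns, at each point $w$, a random vector with mean $\nabla f(w)$. SGD with this oracle is the chain $X_0=w_0$, $X_{k+1}=X_k-\eta G_k$, where $G_k$ is a fresh answer at $X_k$.

**Definition 1.** A random point $U$ *reproduces* $\mathrm{SGD}(\eta,N,M)$ if there is an oracle such that, for an independent $K\sim\mathrm{Geo}(N)$,

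$$
\mathrm{law}(U)=\mathrm{law}(X_K)\qquad\text{and}\qquad\mathbb E\|G_K\|^2\le M.
$$

The first lemma is the usual passage from a discounted occupation measure to a stationary policy [21].

**Lemma 1.** *Let $\pi=\mathrm{law}(U)$. Then $U$ reproduces $\mathrm{SGD}(\eta,N,M)$ if and only if it can be coupled with a point $U'$ so that*

$$
\mathbb E[U'-U\mid U]=-\eta\nabla f(U),\qquad
\mathrm{law}(U')-\pi=\frac{\pi-\delta_{w_0}}N,\qquad
\mathbb E\|U'-U\|^2\le\eta^2M. \tag{5}
$$

*In that case $U$ also reproduces $\mathrm{SGD}(q\eta,N/q,M/q)$ for every $q\in(0,1]$.*

The standard potential-function analysis of SGD uses the noise only through $M$.

**Lemma 2.** *Let $\Phi,\psi\ge0$ be measurable. Suppose that for every $w$ there is a vector $a$ with*

$$
\Phi(w+h)\le\Phi(w)+\langle a,h\rangle+\tfrac12\|h\|^2\ \text{ for all }h,\qquad\langle a,\nabla f(w)\rangle\ge\psi(w).
$$

*If $U$ reproduces $\mathrm{SGD}(\eta,N,M)$, then*

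$$
\mathbb E\,\psi(U)\le\frac{\Phi(w_0)}{\eta N}+\frac{\eta N}2\cdot\frac MN.
$$

For convex $f$ one takes $\Phi=\frac12\|w-w^*\|^2$ and $\psi=f-f(w^*)$. For general smooth $f$ one takes $\Phi=f/L$ and $\psi=\|\nabla f\|^2/L$. Both lemmas are proved in Appendix A.

## 3 Momentum Reproduces SGD

**Theorem 1 (Transfer).** *Let $f\ge0$ be $L$-smooth, $0<\eta\le1/(2L)$, $\gamma\in[0,1]$ and $T>0$. Run (1) with batch size $m$, and output $U=u_\tau$ for an independent $\tau\sim\mathrm{Geo}(T)$. Suppose that $V:=\mathbb E\,\sigma^2(U)$ is finite. Then $U$ reproduces $\mathrm{SGD}(\eta,N_\gamma,M)$, where*

$$
N_\gamma=\frac{T(T+1+\gamma)}{1+(1-\gamma)T},\qquad
\frac M{N_\gamma}=\frac{8f(w_0)}{\eta T^2}+\frac{8V}{mT}. \tag{6}
$$

*In the over-parameterized setting, $V$ is finite whenever $4\eta L_1T<m$.*

**Remark 1.** As $\gamma$ increases from $0$ to $1$, $N_\gamma$ increases continuously from $T$ to $T(T+2)$. The ratio $M/N_\gamma$, which is the noise term in Lemma 2, has the same bound throughout this range. For exact gradients and $\eta=1/(2L)$ it is $16Lf(w_0)/T^2$.

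**Remark 2.** The conclusion is an equality of distributions. It therefore applies to every function of the output, including the test error.

*Proof sketch.* We construct a random point $B_t$ on the past trajectory with conditional mean $u_t-p_t/\gamma$. From $u_\tau$ we move forward to $u_{\tau+1}$, move back to $B_\tau$, or stay. The probabilities are chosen so that the momentum cancels in the mean, leaving a gradient step. Since $\tau$ and the $s_t$ are memoryless, both moves change the law of $U$ by a multiple of $\pi-\delta_{w_0}$. The two multiples nearly cancel, which is why $N_\gamma$ is large. An energy inequality bounds the length of the move, and Lemma 1 applies. See Appendix B. ∎

## 4 Black-box Acceleration

Some guarantees for SGD need a variance bound at every point, for example those that keep the iterates inside a basin. To cover them we give (1) a speed limit.

The method uses exact values and gradients, $\eta=1/(2L)$, and parameters $\eta_0\le\eta$ and $\beta>0$. It keeps a *level* $\Delta$, initially $f(w_0)$, and starts with $p_0=0$. Step $t$ has three parts.

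1. If $f(w_t)\le\Delta/2$, set $\Delta\leftarrow f(w_t)$ and $p_t\leftarrow0$. Otherwise, if $\|p_t\|^2>\eta\beta\Delta$, set $p_t\leftarrow0$ (a *speed reset*).
2. Put $u_t=w_t+s_tp_t$ and $g_t=\nabla f(u_t)$.
3. If $p_t=0$ and $\eta\|g_t\|^2>\beta\Delta$, put $h_t=\max\{\eta_0,\beta\Delta/\|g_t\|^2\}$ and $p_{t+1}=0$ (a *short step*). Otherwise put $h_t=\eta$ and $p_{t+1}=p_t-\eta g_t$ (a *full step*). In both cases $w_{t+1}=u_t-h_tg_t$.

Call an adapted process $X_0=w_0$, $X_{k+1}=X_k-\eta_0G_k$ a *$\Lambda$-admissible run* if

$$
\mathbb E[G_k\mid\text{past}]=\nabla f(X_k),\qquad
\mathrm{Var}[G_k\mid\text{past}]\le\Lambda\min\{f(X_k),f(w_0)\}.
$$

**Theorem 2 (Black-box acceleration).** *Let $f\ge0$ be $L$-smooth and $0<\epsilon<f(w_0)$. Let $\mathcal W$ be any Borel set containing $\{f\le\epsilon\}$, and let $0<\eta_0\le\min\{1/(2L),1/\Lambda\}$. Suppose that every $\Lambda$-admissible run visits $\mathcal W$ within $N$ steps with probability at least $1/2$.*

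*Put $\ell=\lceil\log_2(f(w_0)/\epsilon)\rceil$. Let $T$ be a positive integer such that, with $S=\ln(10T)$,*

$$
T\ge6000\left(S\sqrt{\frac{\ell NL}\Lambda}+\frac{S^2\ell}{\eta_0\Lambda}\right).
$$

*Run the method above with $\beta=\eta_0\Lambda/(24S^2)$. With probability at least $0.7$, one of $u_0,\dots,u_T$ lies in $\mathcal W$.*

In the over-parameterized setting take $\Lambda=L_1$, so that admissible noise satisfies the variance bound in (2). If $\eta_0\ge1/(L_1\sqrt N)$, then $T=\tilde O(\sqrt N)$ suffices, where $\tilde O$ hides logarithms of $N$ and $f(w_0)/\epsilon$. The method does not need to know $\mathcal W$.

A guarantee for a constant variance bound $\sigma^2$ is also covered. Apply the theorem to $f+f(w_0)$, with $\Lambda=\sigma^2/(2f(w_0))$ and $\epsilon=f(w_0)/2$. Then $\mathcal W$ is arbitrary and $\ell=2$.

**Remark 3 (Sharpness).** The exponent $1/2$ cannot be improved. On strongly convex quadratics with $\Lambda=L$ the hypothesis holds with $N=O(\kappa\ell)$, and first-order methods need $\Omega(\sqrt\kappa\,\ell)$ steps [19]. It is also not enough to assume success for one particular oracle. On PL functions, SGD with the noiseless oracle takes $O(\kappa\ell)$ steps, which is already optimal [27].

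*Proof sketch.* Fix the trajectory. We define a Markov chain on its indices that is an admissible run and moves up by at most one index at a time. A stretch of $k$ steps without a restart delays this chain by about $k^2\eta/\eta_0$ steps. Restarts are few, because each one removes energy or halves the level. A long trajectory that avoids $\mathcal W$ would therefore give an admissible run that is too slow. See Appendix C. ∎

## 5 Acceleration with Batch Size One

Theorem 1 reduces the number of iterations while using about as many samples as SGD. This agrees with the non-acceleration theorem of [16] at $m=1$. For finite sums we can also reduce the total work.

Put $w_{-1}=w_0$. Epoch $j=0,1,\dots$ computes $\nabla f(w_j)$, starts at $u_j=w_j+\gamma(w_j-w_{j-1})$, and repeats

$$
y\leftarrow y-\eta\big(\nabla f_i(y)-\nabla f_i(w_j)+\nabla f(w_j)\big) \tag{7}
$$

with fresh uniform indices $i$. After each step the epoch ends with probability $1/n$. Let $y_j$ and $w_{j+1}$ be the points before and after its last step. The output is $U=y_\tau$ for an independent $\tau\sim\mathrm{Geo}(J-1)$. The expected number of sample gradients is $3nJ$.

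**Theorem 3 (Transfer at batch size one).** *Let $f=\frac1n\sum_if_i\ge0$. Suppose that each $f_i$ is $L_1$-smooth and that $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L_1$. Let $0<\eta\le1/(4L_1)$, $J\ge2$ and $\gamma\in[0,1]$, and define $N$ by*

$$
N+1=\frac{nJ}{1-\gamma(1-1/J)}\in[nJ,nJ^2].
$$

*If $J\ge2\rho\eta(N+1)$, then $U$ reproduces $\mathrm{SGD}(\eta,N,M)$ with*

$$
\frac MN=\frac{32f(w_0)}{\eta nJ^2}.
$$

For example, take $\gamma=1$ and $\eta=1/(4L_1)$. Then $3\sqrt{n(N+1)}$ sample gradients reproduce $N$ steps of SGD with $M\le128L_1f(w_0)$, provided $\rho\le2L_1/\sqrt{n(N+1)}$. The proof is in Appendix D.

## 6 Linear Scaling and Saturation

We now prescribe the SGD run and ask how fast it can be reproduced with batch size $m$.

**Corollary 1.** *In the over-parameterized setting, fix $\eta_0\le1/(2L_1)$ and $N$. Put*

$$
T=\max\left\{4\sqrt{NL/L_1},\ \frac{16N}m,\ \frac8{\eta_0L_1}\right\},
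$$

*and suppose that $T\le N$. Let $\eta=\min\{1/(2L),\eta_0N/T\}$. There is a $\gamma\in[0,1]$ with $\eta N_\gamma=\eta_0N$. With these parameters the output of (1) reproduces $\mathrm{SGD}(\eta_0,N,M)$ with*

$$
M=L_1\big(f(w_0)+\mathbb Ef(U)\big),
$$

*provided this is finite.*

*Proof.* The definitions give $\eta_0\le\eta$ and $\eta T\le\eta_0N\le\eta T(T+2)$, so $\gamma$ exists. Apply Theorem 1, and then Lemma 1 with $q=\eta_0/\eta$. By (2), the resulting second moment is at most

$$
\max\left\{\frac{16NL}{T^2},\frac8{\eta_0T}\right\}f(w_0)+\frac{16N}{mT}L_1\mathbb Ef(U)\le M.\qquad∎
$$

Define $m_1^*=8/(\eta_0L)$ and $m_2^*=4\sqrt{NL_1/L}$. When $m_1^*\le m_2^*$, the third term of $T$ is at most the first, and there are three regimes.

**Linear scaling by step size: $16\le m\le m_1^*$.** Here $T=16N/m$, $\eta=m\eta_0/16$ and $\gamma=0$. No momentum is needed.

**Linear scaling by momentum: $m_1^*<m\le m_2^*$.** The step size has reached $1/(2L)$, yet still $T=16N/m$. The momentum is set by $N_\gamma/T=m/m_1^*$.

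**Saturation: $m>m_2^*$.** The number of iterations stays at $4\sqrt{NL/L_1}$.

## 7 Application to Non-convex Over-parameterized Problems

Let $\mathcal W^*=\{f=0\}$. Following [17], assume that every $w$ has a nearest point $\bar w\in\mathcal W^*$ with

$$
f(w)\ge\frac\mu2\|w-\bar w\|^2,\qquad\langle\nabla f(w),w-\bar w\rangle\ge\theta f(w), \tag{8}
$$

where $0<\theta\le1$ and $0<\mu\le L$. These are the *quadratic growth* and *aiming* conditions. They are verified in [17] on large balls for wide neural networks, and we assume them globally. The set $\mathcal W^*$ need not be convex or smooth, and $\bar w$ may be discontinuous in $w$.

Put $\kappa=L/\mu$ and $\kappa_1=L_1/\mu$. The rate proved for SGD in [17] is $O(\kappa_1\theta^{-2}\log(1/\epsilon))$.

**Corollary 2 (Acceleration under aiming).** *Assume the over-parameterized setting and (8), and let $0<\epsilon\le1/2$. Each of the following gives a point $U$ with $\mathbb Ef(U)\le\epsilon f(w_0)$.*

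*(a) Repeated runs of (1) with batch size $m$, with expected number of iterations*

$$
O\left(\Big(\frac{\sqrt\kappa}\theta+\frac{\kappa_1}{m\theta^2}\Big)\log\frac1\epsilon\right).
$$

*(b) If each $f_i+\frac\rho2\|\cdot\|^2$ is convex, with $\rho\le L_1$: repeated runs of (7), with expected number of sample gradients*

$$
O\left(\frac1\theta\Big(n+\sqrt{n\kappa_1}+\frac{n\rho}\mu\Big)\log\frac1\epsilon\right).
$$

For constant $\theta$, part (a) matches the rate known for convex losses [25].

Part (b) extends the rate of MaSS. In linear regression with $n$ linearly independent inputs, the statistical condition number of [13, 16] equals $n$, so MaSS uses $O(\sqrt{n\kappa_1}\log(1/\epsilon))$ sample gradients. For constant $\theta$ and $\kappa_1\ge n$, part (b) attains this rate for non-convex losses with $\rho\le\mu\sqrt{\kappa_1/n}$. The proof, in Appendix E, uses (8) only in the analysis of plain SGD.

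## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $U$ reproduces $\mathrm{SGD}(\eta,N,M)$, then the pair $(X_K,X_{K+1})$ satisfies (5), by (3).

Conversely, assume (5), and let $P(u,\cdot)$ be the conditional law of $U'$ given $U=u$. On the $\pi$-null set where its mean is not $u-\eta\nabla f(u)$, redefine it as the point mass at that point. Let the oracle at $u$ return $(u-u')/\eta$ with $u'\sim P(u,\cdot)$. SGD is then the Markov chain with kernel $P$.

With $z=N/(N+1)$, the middle condition in (5) reads $\pi=(1-z)\delta_{w_0}+z\pi P$. Iterating gives

$$
\pi=\sum_{k\ge0}(1-z)z^k\,\delta_{w_0}P^k=\mathrm{law}(X_K).
$$

Hence $(X_K,X_{K+1})$ has the law of $(U,U')$, and $\mathbb E\|G_K\|^2\le M$.

For the last claim, replace $U'$ by $U$ independently with probability $1-q$. This multiplies all three left sides in (5) by $q$. ∎

**Proof of Lemma 2.** Conditioning on $X_k$ gives

$$
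\eta\,\mathbb E\psi(X_k)\le\mathbb E\Phi(X_k)-\mathbb E\Phi(X_{k+1})+\frac{\eta^2}2\mathbb E\|G_k\|^2,
$$

and all terms are finite by induction. Multiply by $(1-z)z^k$, sum over $k$, and use (4) and $1-z\le1/N$. ∎

## B Proof of Theorem 1

Put $z=T/(T+1)$ and $d_t=p_t-\eta g_t$, so that $p_{t+1}=\gamma d_t$. Write $D=\mathbb E\|d_\tau\|^2$ and $\Gamma=\mathbb E\|g_\tau\|^2$. If $V<\infty$, or if (2) holds, then by induction each iterate and each $g_t$ is square integrable.

**Step 1: energy.** Integration by parts against the density $e^{-s}$ gives

$$
\mathbb Ef(u_t)=\mathbb Ef(w_t)+\mathbb E\langle\nabla f(u_t),p_t\rangle.
$$

This identity takes the place of convexity. Smoothness, $\eta\le1/(2L)$ and unbiasedness give

$$
\mathbb Ef(w_{t+1})\le\mathbb Ef(u_t)-\eta\,\mathbb E\|\nabla f(u_t)\|^2+\frac\eta4\mathbb E\|g_t\|^2,
$$

$$
\frac{\mathbb E\|d_t\|^2}{2\eta}=\frac{\mathbb E\|p_t\|^2}{2\eta}-\mathbb E\langle\nabla f(u_t),p_t\rangle+\frac\eta2\mathbb E\|g_t\|^2.
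$$

Add the three relations and use $\mathbb E\|g_t\|^2=\mathbb E\|\nabla f(u_t)\|^2+\mathbb E\sigma^2(u_t)/m$. This yields

$$
\mathbb E\Big[f(w_{t+1})+\frac{\|d_t\|^2}{2\eta}+\frac\eta4\|g_t\|^2\Big]\le
\mathbb E\Big[f(w_t)+\frac{\|p_t\|^2}{2\eta}+\frac\eta m\sigma^2(u_t)\Big]. \tag{9}
$$

Multiply by $(1-z)z^t$ and sum over $t\le R$. Use (4), $p_0=0$ and $\|p_{t+1}\|^2\le\gamma\|d_t\|^2$, and let $R\to\infty$. We obtain

$$
\frac{1-\gamma z}{2\eta}D+\frac\eta4\Gamma\le\frac{f(w_0)}{T+1}+\frac{\eta V}m. \tag{10}
$$

**Step 2: a random point in the past.** Assume $\gamma>0$. (For $\gamma=0$, the point $B_\tau$ gets probability zero in Step 3 and is not needed.) Let the $r_t$ be exponential variables with mean $1/\gamma$. Put $A_0=w_0$ and

$$
B_t=\begin{cases}w_t+(s_t-r_t)p_t&\text{if }r_t<s_t,\\A_t&\text{otherwise,}\end{cases}
\qquad
A_{t+1}=\begin{cases}B_t&\text{with probability }\gamma,\\u_t&\text{otherwise.}\end{cases}
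$$

The $r_t$ and the coin flips are independent of each other and of the algorithm. Let $\mathbb E_*$ and $\mathrm{Var}_*$ refer to these auxiliary variables only. We claim that

$$
\mathbb E_*A_t=w_t-p_t/\gamma,\qquad\mathbb E_*B_t=u_t-p_t/\gamma. \tag{11}
$$

The first equality holds at $t=0$. Suppose it holds at $t$. By memorylessness, $\mathbb E_*[r_t\mid r_t\ge s_t]=s_t+1/\gamma$. On the event $r_t\ge s_t$, the points $A_t$ and $u_t-r_tp_t$ therefore have the same mean. On the complement, $B_t=u_t-r_tp_t$. This proves the second equality at $t$. It follows that

$$
\mathbb E_*A_{t+1}=u_t-p_t=w_{t+1}-p_{t+1}/\gamma,
$$

which completes the induction.

**Step 3: the drift.** Let

$$
U'=\begin{cases}u_{\tau+1}&\text{with probability }1/(1+\gamma),\\B_\tau&\text{with probability }\gamma^2/(1+\gamma),\\u_\tau&\text{otherwise.}\end{cases}
$$

Given the history of the algorithm up to $u_t$, the mean of $u_{t+1}-u_t$ is $\gamma p_t-(1+\gamma)\eta\nabla f(u_t)$. By (11), the mean of $B_t-u_t$ is $-p_t/\gamma$. The terms in $p_t$ cancel. Since $U'-U$ is square integrable by Step 5, we conclude that $\mathbb E[U'-U\mid U]=-\eta\nabla f(U)$.

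**Step 4: the law of $U'$.** The pair $(s_t,r_t)$ is independent of $(w_t,p_t,A_t)$. The event $r_t<s_t$ has probability $\gamma/(1+\gamma)$, and on it $s_t-r_t$ is exponential with mean one. Hence

$$
\mathrm{law}(B_t)=\frac{\gamma\,\mathrm{law}(u_t)+\mathrm{law}(A_t)}{1+\gamma},\qquad
\mathrm{law}(A_{t+1})=\frac{\mathrm{law}(u_t)+\gamma\,\mathrm{law}(A_t)}{1+\gamma}.
$$

Write $[Z]=\mathrm{law}(Z)-\delta_{w_0}$. Since $u_0=A_0=w_0$, (3) gives $[U]=z[u_{\tau+1}]$ and $[A_\tau]=z[A_{\tau+1}]$. Solving these linear relations,

$$
[u_{\tau+1}]=\frac{T+1}T[U],\qquad[A_\tau]=\frac T{T+1+\gamma}[U],\qquad[B_\tau]=\frac{T+\gamma}{T+1+\gamma}[U].
$$

Therefore

$$
[U']-[U]=\frac1{1+\gamma}\left(\frac1T-\frac{\gamma^2}{T+1+\gamma}\right)[U]=\frac{[U]}{N_\gamma}.
$$

**Step 5: the second moment.** Put $c_t=\mathbb E\|B_t-u_t\|^2$ and $c_{-1}=0$. If $r_t<s_t$, then $\|B_t-u_t\|^2=r_t^2\|p_t\|^2$. Otherwise $B_t=A_t$, and (11) gives

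$$
\mathbb E_*\|A_t-u_t\|^2=(s_t+1/\gamma)^2\|p_t\|^2+\mathrm{Var}_*(A_t).
$$

By Jensen's inequality, $(s_t+1/\gamma)^2\le\mathbb E_*[r_t^2\mid r_t\ge s_t]$. Also $\mathrm{Var}_*(A_0)=0$, and for $t\ge1$,

$$
\mathbb E\,\mathrm{Var}_*(A_t)\le\mathbb E\|A_t-u_{t-1}\|^2=\gamma c_{t-1}.
$$

Since $\mathbb Er_t^2=2/\gamma^2$ and $\Pr(r_t\ge s_t)=1/(1+\gamma)$, we get

$$
c_t\le\frac2{\gamma^2}\mathbb E\|p_t\|^2+\frac12c_{t-1}.
$$

Summing with weights $(1-z)z^t$ gives $\mathbb E\|B_\tau-u_\tau\|^2\le4D$.

For the forward move, $u_{t+1}-u_t=\gamma s_{t+1}d_t-\eta g_t$ and $\mathbb Es_{t+1}^2=2$. Thus $\mathbb E\|u_{\tau+1}-u_\tau\|^2\le4\gamma^2D+2\eta^2\Gamma$. Combining the two moves and using (10),

$$
\mathbb E\|U'-U\|^2\le4D+2\eta^2\Gamma\le\frac{8\eta}{1-\gamma z}\left(\frac{f(w_0)}T+\frac{\eta V}m\right).
$$

Finally, $\frac1{1-\gamma z}=\frac{T+1}{1+(1-\gamma)T}\le N_\gamma/T$. So (5) holds with the values in (6), and Lemma 1 applies.

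**Step 6: finiteness of $V$.** Assume (2), and put $\mathcal E_t=\mathbb E[f(w_t)+\|p_t\|^2/(2\eta)]$. Smoothness and $\|\nabla f\|^2\le2Lf$ give

$$
\mathbb Ef(u_t)\le\mathbb E\big[2f(w_t)+\tfrac32L\|p_t\|^2\big]\le2\mathcal E_t.
$$

By (9), $\mathcal E_{t+1}\le(1+4\eta L_1/m)\mathcal E_t$. If $4\eta L_1T<m$, then $z(1+4\eta L_1/m)<1$, so $\mathbb Ef(U)$ and $V$ are finite. ∎

## C Proof of Theorem 2

Call $t$ a *restart* if $t=0$, if part 1 of step $t$ sets $p_t$ to zero, or if step $t-1$ was short. At a restart, $u_t=w_t$. Unless stated otherwise, $p_t$ and $\Delta$ denote the values after part 1.

Let $k_t$ be $t$ minus the last restart at or before $t$. Define a clock by

$$
H_0=0,\qquad H_{t+1}=H_t+h_t+\eta s_{t+1}k_{t+1}.
$$

In Steps 1–4 we fix a realization with $s_1,\dots,s_T\le S$ and $u_0,\dots,u_T\notin\mathcal W$, and we show that $H_T\le2\eta_0N$. Note that $S\ge2$ and $\eta_0\le h_t\le\eta$.

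**Step 1: bounds along the trajectory.** Put $v=\sqrt{\eta\beta\Delta}$. This number is constant between restarts, and $\|p_t\|\le v$. At every full step,

$$
\eta\|g_t\|\le2Sv. \tag{12}
$$

If $p_t=0$, this follows from the test in part 3. Otherwise $t$ is not a restart, so $\eta\|g_{t-1}\|=\|p_{t-1}-p_t\|\le2v$ and $\|u_t-u_{t-1}\|\le(2+S)v$. Smoothness then gives $\eta\|g_t\|\le2v+(2+S)v/2\le2Sv$.

We also have

$$
\Delta/4\le\min\{f(u_t),f(w_0)\}. \tag{13}
$$

Indeed, $\Delta\le f(w_0)$ and $f(w_t)\ge\Delta/2$. If $u_t\ne w_t$, the step is full, and (12) gives

$$
f(w_t)-f(u_t)\le Sv\|g_t\|+\frac L2S^2v^2\le3S^2\beta\Delta\le\Delta/8.
$$

**Step 2: a chain on the indices.** We define probability measures $\alpha_t$ on $\{0,\dots,t\}$ and $Q_t$ on $\{0,\dots,t+1\}$. Put $\alpha_0=\delta_0$. If $t+1$ is a restart, put $\alpha_{t+1}=Q_t=\delta_{t+1}$. Otherwise, with $s=s_{t+1}$, put

$$
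\alpha_{t+1}=\frac{\alpha_t+s\,\delta_{t+1}}{1+s},\qquad Q_t=\frac{s\,\alpha_t+\delta_{t+1}}{1+s}.
$$

In the second case, the update rules give

$$
u_{t+1}=(u_t-p_t)+(1+s)p_{t+1},\qquad H_{t+1}=(H_t-\eta k_t)+(1+s)\eta k_{t+1}. \tag{14}
$$

By induction, the mean of $(u_j,H_j)$ for $j\sim\alpha_t$ is $(u_t-p_t,\ H_t-\eta k_t)$. In both cases it follows that the mean for $j\sim Q_t$ is $(u_t-h_tg_t,\ H_t+h_t)$.

Define a Markov chain $(I_k)$ with $I_0=0$. From a state $t<T$ it moves according to $Q_t$ with probability $\eta_0/h_t$, and otherwise stays at $t$. Put $X_k=u_{I_k}$ until the chain reaches $T$, and continue afterwards with exact gradient steps of size $\eta_0$. For $t<T$,

$$
\mathbb E[X_{k+1}-X_k\mid I_k=t]=-\eta_0\nabla f(u_t),\qquad
\mathbb E[H_{I_{k+1}}-H_{I_k}\mid I_k=t]=\eta_0. \tag{15}
$$

**Step 3: the run $(X_k)$ is admissible.** Let $\nu_t$ be the variance of $u_j$ for $j\sim\alpha_t$. It vanishes at restarts. Otherwise (14) gives

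$$
\nu_{t+1}=\frac{\nu_t}{1+s}+s\|p_{t+1}\|^2.
$$

Since $s\le S$, induction gives $\nu_t\le(1+S)v^2$.

The variance of $u_j$ for $j\sim Q_t$ is either zero or

$$
\frac s{1+s}\nu_t+s\|p_{t+1}\|^2\le(1+2S)v^2.
$$

At a full step, (12) therefore gives $\sum_jQ_t(j)\|u_j-u_t\|^2\le6S^2v^2$. For $G_k=(X_k-X_{k+1})/\eta_0$, this implies

$$
\mathrm{Var}[G_k\mid I_k=t]\le\frac{6S^2v^2}{\eta\eta_0}=\frac{\Lambda\Delta}4.
$$

At a short step the variance is $(h_t/\eta_0-1)\|g_t\|^2\le\beta\Delta/\eta_0\le\Lambda\Delta/4$. By (13) and (15), the run is $\Lambda$-admissible.

**Step 4: the clock is bounded.** The run cannot visit $\mathcal W$ before the chain reaches $T$. By hypothesis, the chain therefore reaches $T$ within $N$ steps with probability at least $1/2$. Stop it when it reaches $T$ or after $N$ steps. By (15), the expected clock at that time is at most $\eta_0N$. Since the clock is non-negative,

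$$
H_T\le2\eta_0N. \tag{16}
$$

**Step 5: restarts are few.** We return to random $s_t$. Consider the non-negative energy $f(w_t)+\|p_t\|^2/(2\eta)$ during one level $\Delta$. It starts at $\Delta$ and changes in three ways.

- A speed reset lowers it by at least $\beta\Delta/2$.
- A short step lowers it by at least $\frac34h_t\|g_t\|^2\ge\beta\Delta/2$.
- A full step does not increase it in conditional expectation. This is (9) with $\sigma=0$. It applies because the type of the step is determined before $s_t$ is drawn.

By optional stopping, the expected number of speed resets and short steps in one level is at most $2/\beta$.

At most $\ell$ levels exceed $\epsilon$, and a level $\Delta\le\epsilon$ begins at a query point in $\mathcal W$. Let $Z$ count the levels above $\epsilon$, together with the speed resets and short steps in them. Then $\mathbb EZ\le3\ell/\beta$. If $u_0,\dots,u_T\notin\mathcal W$, there are at most $Z$ restarts up to time $T$.

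**Step 6: conclusion.** Put $R=30\ell/\beta=720S^2\ell/(\eta_0\Lambda)$, so that $T\ge8R$. By a union bound and Markov's inequality, each of the following fails with probability at most $0.1$:

- $s_t\le S$ for all $1\le t\le T$;
- $Z\le R$;
- at most $T/4$ indices $1\le t\le T$ have $s_t<1/40$.

Suppose that all three hold and that $u_0,\dots,u_T\notin\mathcal W$. At most $R(T/(8R)+1)\le T/4$ indices have $k_t<T/(8R)$. Hence at least $T/2$ indices have $s_tk_t\ge T/(320R)$, and

$$
H_T\ge\frac{\eta T^2}{640R}.
$$

With (16), this gives $T^2\le2560RL\eta_0N$, so $T\le1400\,S\sqrt{\ell NL/\Lambda}$. This contradicts the choice of $T$. ∎

## D Proof of Theorem 3

We use Strassen's theorem [23] in the following form. Let $\nu,\nu'$ be probability measures on $\mathbb R^d$ with finite first moments, and suppose that $\int\phi\,d\nu\le\int\phi\,d\nu'$ for every convex Lipschitz $\phi$. Then there is a coupling $W\sim\nu$, $U'\sim\nu'$ with $\mathbb E[U'\mid W]=W$.

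Put $z=1-1/J$ and $\omega=1-\gamma z=nJ/(N+1)$. The hypothesis says that $\rho\eta\le\omega/(2n)$. Also $N\ge1$.

Let $g_j$ be the last gradient estimate of epoch $j$, so that $w_{j+1}=y_j-\eta g_j$. The length of an epoch is independent of its indices, so $g_j$ is conditionally unbiased for $\nabla f(y_j)$. By (3), conditionally on the earlier epochs,

$$
\mathrm{law}(y_j)=\frac1n\mathrm{law}(u_j)+\Big(1-\frac1n\Big)\mathrm{law}(w_{j+1}). \tag{17}
$$

**Step 1: energy.** Consider one step $y'=y-\eta g$ of (7). Write $x=w_j$ and

$$
B=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.
$$

The functions $f_i+\frac\rho2\|\cdot\|^2$ are convex and $2L_1$-smooth. Adding the same quadratic to every $f_i$ does not change the variance of $g$. The standard inequality for smooth convex functions [19, Theorem 2.1.5] therefore gives

$$
\eta\,\mathrm{Var}(g)\le4\eta L_1\Big(B+\frac\rho2\|y-x\|^2\Big)\le B+\frac\rho2\|y-x\|^2.
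$$

Expanding the square and using smoothness,

$$
\mathbb E\Big[\frac{\|y'-x\|^2}{2\eta}+f(y')\Big]\le\frac{\|y-x\|^2}{2\eta}+f(x)-B-\eta\|\nabla f(y)\|^2+\frac{3\eta}4\mathbb E\|g\|^2.
$$

Together these give

$$
\mathbb E\Big[\frac{\|y'-x\|^2}{2\eta}+f(y')+\frac\eta4\|g\|^2\Big]\le\frac{1+\rho\eta}{2\eta}\|y-x\|^2+f(x). \tag{18}
$$

Since $(1+\rho\eta)(1-1/n)<1$, each epoch preserves square integrability.

Put $D_j=\mathbb E\|w_{j+1}-w_j\|^2$ and $D_{-1}=0$. Apply (18) to the last step of epoch $j$, and use (17):

$$
\frac1{2\eta}\left[D_j-(1+\rho\eta)\Big(\frac{\gamma^2}nD_{j-1}+\frac{n-1}nD_j\Big)\right]+\frac\eta4\mathbb E\|g_j\|^2\le\mathbb Ef(w_j)-\mathbb Ef(w_{j+1}).
$$

Multiply by $z^j$ and take a partial sum. The coefficient of each $z^jD_j/(2\eta)$ is at least

$$
1-(1+\rho\eta)(1-\omega/n)\ge\omega/n-\rho\eta\ge\omega/(2n).
$$

Write $D=\mathbb ED_\tau$ and $\Gamma=\mathbb E\|g_\tau\|^2$. By (4),

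$$
\frac\omega{4n\eta}D+\frac\eta4\Gamma\le\frac{f(w_0)}J. \tag{19}
$$

The coefficient stays positive when $z$ is replaced by a slightly larger $z'<1$. Thus $\sum_j(z')^jD_j<\infty$. By Cauchy–Schwarz and (17), the points $W:=w_{\tau+1}$, $u_\tau$ and $U$ are square integrable.

**Step 2: convex order.** Let $\phi$ be convex, with at most quadratic growth. Put $b_{-1}=0$ and

$$
b_j=\mathbb E\phi(w_{j+1})-\mathbb E\phi(w_j),\qquad
e_j=\mathbb E\phi(u_j)-\mathbb E\phi(w_j)-\gamma b_{j-1}.
$$

Since $w_j=(u_j+\gamma w_{j-1})/(1+\gamma)$, we have $e_j\ge0$. For $\phi=\|\cdot\|^2$, a direct computation gives $e_j=\gamma(1+\gamma)D_{j-1}$.

By (17),

$$
b_j-\gamma b_{j-1}=e_j+n\,\mathbb E[\phi(w_{j+1})-\phi(y_j)].
$$

Average this over $j=\tau$. By (3), $\mathbb Eb_{\tau-1}=z\,\mathbb Eb_\tau$ and $\mathbb Eb_\tau=(\mathbb E\phi(W)-\phi(w_0))/J$. Hence

$$
\mathbb E\phi(W)-\phi(w_0)=(N+1)\Big(\mathbb E\phi(W)-\mathbb E\phi(U)+\frac{\mathbb Ee_\tau}n\Big).
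$$

Let $\pi=\mathrm{law}(U)$ and $\pi'=\pi+(\pi-\delta_{w_0})/N$. Then $\pi'$ is a probability measure, because $\pi(\{w_0\})\ge1/(nJ)\ge1/(N+1)$. The last identity becomes

$$
\int\phi\,d\pi'=\mathbb E\phi(W)+\frac{N+1}{Nn}\,\mathbb Ee_\tau\ \ge\ \mathbb E\phi(W). \tag{20}
$$

**Step 3: the coupling.** Strassen's theorem gives $U'\sim\pi'$ with $\mathbb E[U'\mid W]=W$. Choose $U'$ conditionally independent of $U$ given $W$. Then $\mathbb E[U'-U\mid U]=-\eta\nabla f(U)$.

Taking $\phi=\|\cdot\|^2$ in (20) gives $\mathbb E\|U'-W\|^2\le4D/n$. By orthogonality and (19),

$$
\mathbb E\|U'-U\|^2\le\eta^2\Gamma+\frac{4D}n\le\frac{16\eta f(w_0)}{\omega J}\le\eta^2N\cdot\frac{32f(w_0)}{\eta nJ^2}.
$$

Lemma 1 completes the proof. ∎

## E Proof of Corollary 2

Lemma 2 applies with $\Phi=\frac12\mathrm{dist}(\cdot,\mathcal W^*)^2$, $a=w-\bar w$ and $\psi=\theta f$, because $\Phi(w+h)\le\frac12\|w+h-\bar w\|^2$. Also $\Phi\le f/\mu$. So every $U$ that reproduces $\mathrm{SGD}(\eta,N,M)$ satisfies

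$$
\theta\,\mathbb Ef(U)\le\frac{f(w_0)}{\mu\eta N}+\frac{\eta N}2\cdot\frac MN. \tag{21}
$$

It suffices to halve the expected loss with parameters that do not depend on $w_0$. We then repeat $\lceil\log_2(1/\epsilon)\rceil$ times, starting each run at the previous output.

**(a)** Choose

$$
T=\frac{32\sqrt\kappa}\theta+\frac{1024\kappa_1}{m\theta^2},\qquad
\eta=\frac{256}{\theta^2\mu T^2},\qquad N=\frac{\theta T^2}{32}.
$$

Then $\eta\le1/(2L)$ and $4\eta L_1T<m$, so $\mathbb Ef(U)$ is finite by Step 6 of Appendix B. Since $T\le N\le T(T+2)$, there is a $\gamma$ with $N_\gamma=N$. We have $\eta N=8/(\theta\mu)$. By Theorem 1, (2) and (21),

$$
\theta\,\mathbb Ef(U)\le\frac\theta8f(w_0)+\frac\theta8f(w_0)+\frac\theta{16}\mathbb Ef(U).
$$

Thus $\mathbb Ef(U)\le f(w_0)/2$, after $O(T)$ iterations in expectation.

**(b)** Choose

$$
J=\frac{64}\theta\Big(1+\sqrt{\frac{\kappa_1}n}+\frac\rho\mu\Big),\qquad
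\eta=\frac{512}{\theta^2\mu nJ^2},\qquad N+1=\frac{\theta nJ^2}{64}.
$$

Then $\eta\le1/(4L_1)$ and $nJ\le N+1\le nJ^2$, so this $N$ corresponds to some $\gamma\in[0,1]$. Since $\eta(N+1)=8/(\theta\mu)$, we have $J\ge2\rho\eta(N+1)$ and $4/(\theta\mu)\le\eta N\le8/(\theta\mu)$.

By Theorem 3, each term on the right of (21) is at most $\theta f(w_0)/4$. Thus $\mathbb Ef(U)\le f(w_0)/2$, after $3nJ$ sample gradients in expectation. ∎
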